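\documentclass[a4paper,onecolumn,journal]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,amsthm,cite}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}_f}
\newcommand{\cD}{\mathcal{D}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Recovery Guarantees for Compressed Sensing with\\ Prior Information via Random Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximizing Correlation recovers a sparse signal by minimizing the $\ell_1$-norm minus the correlation with a prior guess. Zhang, Cui and Liu proved that it succeeds once the number of sub-Gaussian measurements exceeds a multiple of the squared Gaussian complexity of the tangent cone. Their proof rests on the matrix deviation inequality, and hence on generic chaining and the majorizing measure theorem. We give a short proof from first principles. It takes one union bound over an explicit lattice, and then rounds each descent direction to that lattice at random. The sample size, error bound and success probability are those of the original theorem, for every signal and every prior.
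\end{abstract}

\section{Introduction}

In compressed sensing, an unknown vector $x^\star\in\R^n$ is to be estimated from
\begin{equation}\label{eq:model}
  y=Ax^\star+\nu,\qquad \norm{\nu}_2\le\delta,
\end{equation}
where $A$ is a known $m\times n$ matrix and $\nu$ is noise. When a guess $\phi\in\R^n$ for $x^\star$ is available, Zhang, Cui and Liu \cite{ZCL} fix $\lambda>0$ and solve
\begin{equation}\label{eq:program}
  \min_x\ f(x):=\norm{x}_1-\lambda\ip{\phi}{x}\quad\text{s.t.}\quad\norm{y-Ax}_2\le\delta .
\end{equation}
Their main result \cite[Theorem 1]{ZCL} guarantees stable recovery from on the order of $\gamma^2$ sub-Gaussian measurements, where $\gamma$ is the Gaussian complexity of the unit descent directions of $f$ at $x^\star$. From it they derive an explicit sample size \cite[Theorem 2]{ZCL}.

However, the proof in \cite{ZCL}, and in the longer version \cite{ZCL2}, leaves the probabilistic work to the matrix deviation inequality \cite{LMPV}. That inequality has three ingredients: an increment bound for the process $\norm{Ax}_2-\sqrt m\norm{x}_2$, a tail bound by generic chaining \cite{Dirksen}, and Talagrand's majorizing measure theorem \cite{Talagrand}. The recent proofs of the third ingredient \cite{Liu,Zadik} leave the first two in place. The small-ball analysis of sub-Gaussian matrices in \cite{Tropp} also uses majorizing measures. The elementary route through restricted isometries \cite{BDDW} needs on the order of $s\log(n/s)$ measurements for an $s$-sparse signal, whereas a good prior can make $\gamma^2$ of order $s$.

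In this paper, we prove both theorems of \cite{ZCL} without any of the three ingredients. We construct a lattice whose spacing in each coordinate is read off from the slopes of $f$, and we control $\ip{Az}{Az'}$ for all lattice points $z,z'$ by a union bound. If $\xi,\xi'$ are independent unbiased roundings of a vector $h$ to the lattice, then
\[
  \norm{Ah}_2^2=\E_{\xi,\xi'}\ip{A\xi}{A\xi'} .
\]
This identity is exact, so no approximation error is left to be removed by chaining. The only probabilistic tools are the inequalities of Markov and Chebyshev and the scalar Bernstein inequality, whose proof we include.

Several ideas come from earlier work. Replacing a vector by a simple random vector with the same mean is Maurey's method \cite{Pisier}. The closest uses of it are by Rudelson and Zhou \cite{RZ} and Oliveira \cite{Oliveira}, who pass from sparse vectors to $\ell_1$ cones. Livshyts \cite{Livshyts} uses random rounding to lattices with unequal spacings to bound smallest singular values. For weighted sparsity \cite{RW}, Bah and Ward \cite{BW} bound the Gaussian width from above by a sum of Gaussian tails. Our Lemma~\ref{lem:weights} is a converse bound of this type; a converse for norms, with an additive error, is in \cite{ALMT}. Finally, Talagrand \cite{Talagrand} showed through majorizing measures that a Gaussian supremum can always be explained by a union bound and a convex hull. What we add is an explicit family that does this for \eqref{eq:program}, with a direct comparison between its size and $\gamma$.

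\section{Performance Guarantees}

We first fix notation and treat a single pair of vectors. We then prove the recovery theorems and describe the geometry behind the proof.

\subsection{Preliminaries}

Throughout, the rows $A_1,\dots,A_m$ of $A$ are independent, \emph{isotropic} ($\E A_jA_j^T=I_n$) and \emph{sub-Gaussian}. We write $K=\max_j\norm{A_j}_{\psi_2}$ for the least number such that
\begin{equation}\label{eq:subg}
  \E\exp\big(\ip{A_j}{z}^2/K^2\big)\le2\qquad\text{for all $j$ and all $z\in S^{n-1}$}.
\end{equation}
The left side is at least $1+K^{-2}$, so $K\ge1$. The rows are also assumed centered in \cite{ZCL}, but we will not need this.

The \emph{tangent cone} of $f$ at $x^\star$ and its spherical part are
\[
  \cT=\{h: f(x^\star+th)\le f(x^\star)\text{ for some }t>0\},\qquad \cD=\cT\cap S^{n-1}.
\]
Since $x^\star$ is feasible, every solution $\hat x$ of \eqref{eq:program} has $\hat x-x^\star\in\cT$. If $\cD$ is empty, this forces $\hat x=x^\star$, so we assume $\cD\neq\emptyset$. The \emph{Gaussian complexity} of $\cD$ is
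\[
  \gamma(\cD)=\E G,\qquad G=\sup_{h\in\cD}|\ip{g}{h}|,\qquad g\sim N(0,I_n).
\]
Comparison with a single point and with the whole sphere gives $2/3<\sqrt{2/\pi}\le\gamma(\cD)\le\sqrt n$.

We work with the symmetric bilinear form
\[
  Q(z,z')=\ip{Az}{Az'}-m\ip{z}{z'}.
\]
The following estimate and its proof are standard; see, e.g., \cite{Vershynin}.

\begin{proposition}[Bernstein's inequality]\label{prop:bernstein}
For fixed $z,z'\in\R^n$ and $t>0$, with probability at least $1-2e^{-t^2}$,
\[
  |Q(z,z')|\le 2K^2\norm{z}_2\norm{z'}_2\;t\max\{\sqrt m,t\}.
\]
\end{proposition}

\begin{IEEEproof}
By homogeneity, let $z,z'$ be unit vectors. Put $W_j=\ip{A_j}{z}\ip{A_j}{z'}/K^2$, so that $Q(z,z')/K^2=\sum_j(W_j-\E W_j)$. By $|ab|\le(a^2+b^2)/2$, convexity and \eqref{eq:subg}, we have $\E e^{|W_j|}\le2$. For $|\theta|\le1$, the exponential series gives
\[
  \E e^{\theta W_j}\le1+\theta\E W_j+\theta^2\E\big(e^{|W_j|}-1\big)\le e^{\theta\E W_j+\theta^2}.
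\]
Markov's inequality then yields $\Prob\{|Q(z,z')|>K^2r\}\le2e^{m\theta^2-\theta r}$ for $0<\theta\le1$. Take $\theta=t/\max\{\sqrt m,t\}$ and $r=2t^2/\theta$.
\end{IEEEproof}

\subsection{Main results}

Our lemma places $\cD$ inside a weighted $\ell_1$ ball with few small weights. It does not involve $A$.

\begin{lemma}\label{lem:weights}
For every $\tau\ge\gamma(\cD)$ there are weights $\omega_1,\dots,\omega_n\ge1$ such that
\begin{equation}\label{eq:weights}
  \sum_i e^{-\omega_i^2}\le140\,\tau^2
  \qquad\text{and}\qquad
  \sum_i\omega_i|h_i|\le28\,\tau\quad\text{for all }h\in\cD .
\end{equation}
\end{lemma}

\begin{IEEEproof}
\emph{The cone.} The function $f$ is convex and piecewise linear, so $h\in\cT$ exactly when the directional derivative $\sum_i f_i(h_i)$ is at most $0$. Here $f_i(r)=(\sign(x_i^\star)-\lambda\phi_i)r$ if $x_i^\star\ne0$, and $f_i(r)=|r|-\lambda\phi_ir$ otherwise. Let $c_i=\min\{f_i(1),f_i(-1)\}$. Reflecting a coordinate affects neither $\gamma(\cD)$ nor \eqref{eq:weights}, so we may assume $c_i=f_i(1)$. Then
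\begin{equation}\label{eq:sandwich}
  \{h\ge0:\ip{c}{h}\le0\}\ \subset\ \cT\ \subset\ \Big\{h:\sum_ic_i|h_i|\le0\Big\},
\end{equation}
where $h\ge0$ is meant coordinatewise.

Split $c=c^+-c^-$ into positive and negative parts. If $c^-\ne0$, set $b=c^+/\norm{c^-}_2$ and $d=c^-/\norm{c^-}_2$. By \eqref{eq:sandwich} and Cauchy--Schwarz,
\begin{equation}\label{eq:bd}
  d\in\cD,\qquad u+\ip{b}{u}d\in\cT\ \text{ for all }u\ge0,\qquad \sum_ib_i|h_i|\le1\ \text{ for all }h\in\cD .
\end{equation}
If $c^-=0$, every $h\in\cT$ vanishes on the coordinates where $c_i>0$. Give these coordinates weights so large that they add at most $\tau^2$ to the first sum in \eqref{eq:weights}, and delete them. Now $c=0$, and \eqref{eq:bd} holds with $b=0$ and any unit vector $d\ge0$. In both cases, define
\[
  \omega_i=\max\{1,\,8\tau b_i\}.
\]

\emph{The first sum.} We test the cone on the large coordinates of $g$. Let $u_i=g_i$ if $g_i\ge\omega_i$ and $u_i=0$ otherwise, and let $N$ be the number of nonzero $u_i$. Then $N\le\norm{u}_2^2$ and $0\le\ip{b}{u}\le\norm{u}_2^2/(8\tau)$. By \eqref{eq:bd},
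\[
  \norm{u}_2^2=\ip{g}{u}=\big\langle g,\,u+\ip{b}{u}d\big\rangle-\ip{b}{u}\ip{g}{d}
  \le G\big(\norm{u}_2+2\ip{b}{u}\big)\le G\Big(\norm{u}_2+\frac{\norm{u}_2^2}{4\tau}\Big).
\]
By Markov's inequality, $G\le2\tau$ with probability at least $1/2$. In that case the display gives $\norm{u}_2\le4\tau$, and so $N\le16\tau^2$.

On the other hand, $N$ is a sum of independent indicators, so $\Var N\le\mu:=\E N$. By Chebyshev's inequality, $N\ge\mu-2\sqrt\mu$ with probability at least $3/4$. The two events intersect. Hence $\mu-2\sqrt\mu\le16\tau^2$, which gives $\sqrt\mu\le2+4\tau\le7\tau$. Since $(\omega+r)^2/2\le\omega^2+r^2$,
\[
  \Prob\{g_i\ge\omega_i\}\ge\frac{e^{-\omega_i^2}}{\sqrt{2\pi}}\int_0^\infty e^{-r^2}\,dr=\frac{e^{-\omega_i^2}}{\sqrt8}.
\]
Therefore $\sum_ie^{-\omega_i^2}\le\sqrt8\,\mu\le139\tau^2$. Any deleted coordinates add at most $\tau^2$.

\emph{The second sum.} By the last bound, at most $139e\tau^2\le(20\tau)^2$ weights equal $1$. For $h\in\cD$, these coordinates contribute at most $20\tau$ by Cauchy--Schwarz. The others contribute at most $8\tau\sum_ib_i|h_i|\le8\tau$.
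\end{IEEEproof}

We can now prove the recovery theorem. The case $\tau=\gamma(\cD)$ is \cite[Theorem 1]{ZCL}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $A$ have independent, isotropic, sub-Gaussian rows, and let $\tau\ge\gamma(\cT\cap S^{n-1})$ and $\epsilon>0$. If
\begin{equation}\label{eq:samples}
  \sqrt m\ge CK^2\tau+\epsilon,
\end{equation}
then, with probability at least $1-2e^{-\tau^2}$, every solution $\hat x$ of \eqref{eq:program} satisfies
\[
  \norm{\hat x-x^\star}_2\le\frac{2\delta}{\epsilon}.
\]
\end{theorem}

\begin{IEEEproof}
Put $L=34\tau$ and $C=3600\cdot34$; the constants are not optimized. By \eqref{eq:samples}, $L\le\sqrt m$.

\emph{Union bound.} With the weights of Lemma~\ref{lem:weights}, let $\Lambda=\prod_i(\omega_i/\tau)\Z$. Since $\omega_i\ge1$,
\begin{equation}\label{eq:theta}
  \sum_{z\in\Lambda}e^{-\tau^2\norm{z}_2^2}
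  =\prod_i\sum_{k\in\Z}e^{-k^2\omega_i^2}
  \le\prod_i\big(1+4e^{-\omega_i^2}\big)\le e^{560\tau^2}.
\end{equation}
For $z,z'\in\Lambda$, write $p=\max\{1,\norm{z}_2\}$ and $q=\max\{1,\norm{z'}_2\}$. By symmetry it suffices to consider pairs with $p\ge q$. Proposition~\ref{prop:bernstein} with $t=Lp$ gives
\begin{equation}\label{eq:pair}
  |Q(z,z')|\le2K^2Lp^2q\max\{\sqrt m,Lp\}
\end{equation}
except with probability at most $2\exp(-1156\tau^2p^2)\le2\exp\big(-\tau^2(1154+\norm{z}_2^2+\norm{z'}_2^2)\big)$. By \eqref{eq:theta}, these probabilities sum to at most $2e^{(1120-1154)\tau^2}\le2e^{-\tau^2}$. From now on, fix a matrix $A$ for which \eqref{eq:pair} holds for all such pairs.

We claim that
\begin{equation}\label{eq:product}
  |Q(z,z')|\le4K^2L\sqrt m\;p^2q^2\qquad\text{for all }z,z'\in\Lambda .
\end{equation}
Again let $p\ge q$. If $Lp\le\sqrt m$, the claim is immediate from \eqref{eq:pair}. If $Lp>\sqrt m$, apply \eqref{eq:pair} to the pairs $(z,z)$ and $(z',z')$. Using $L\le\sqrt m$ for the second pair, we get
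\[
  \norm{Az}_2^2\le mp^2+2K^2L^2p^4\le3K^2L^2p^4,\qquad
  \norm{Az'}_2^2\le mq^2+2K^2mq^4\le3K^2mq^4 .
\]
Now \eqref{eq:product} follows from $|Q(z,z')|\le\norm{Az}_2\norm{Az'}_2+mpq$ and $m\le Lp\sqrt m$.

\emph{Rounding.} Let $h\in\cD$. Round each $h_i$ at random to one of the two adjacent multiples of $a_i=\omega_i/\tau$, with probabilities chosen so that the result $\xi_i$ has mean $h_i$. The distance $r_i$ from $h_i$ to $a_i\Z$ is at most $|h_i|$, so $\Var\xi_i=r_i(a_i-r_i)\le a_i|h_i|$. Thus $\xi\in\Lambda$, $\E\xi=h$, and by \eqref{eq:weights},
\[
  \E\max\{1,\norm{\xi}_2\}^2\le1+\norm{h}_2^2+\sum_ia_i|h_i|\le30 .
\]
Let $\xi'$ be an independent copy of $\xi$. Bilinearity and \eqref{eq:product} give
\[
  \big|\norm{Ah}_2^2-m\big|=|Q(h,h)|=|\E Q(\xi,\xi')|\le4\cdot30^2K^2L\sqrt m=CK^2\tau\sqrt m .
\]
Dividing by $\norm{Ah}_2+\sqrt m\ge\sqrt m$, we obtain $\norm{Ah}_2\ge\sqrt m-CK^2\tau\ge\epsilon$ for every $h\in\cD$.

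\emph{Recovery.} We finish as in \cite{CRPW,ZCL}. The error $\hat x-x^\star$ lies in $\cT$, and both $\hat x$ and $x^\star$ satisfy the constraint in \eqref{eq:program}. Hence $\epsilon\norm{\hat x-x^\star}_2\le\norm{A(\hat x-x^\star)}_2\le2\delta$.
\end{IEEEproof}

\begin{remark}
The objective enters only through \eqref{eq:sandwich}. The proof therefore applies to any sum of convex piecewise linear functions of single coordinates, including weighted $\ell_1$ and $\ell_1$-$\ell_1$ minimization. It does not give the extension to arbitrary convex functions mentioned in \cite[Remark 1]{ZCL}, which lies outside the statements of the theorems there.
\end{remark}

The explicit sample size in \cite[Theorem 2]{ZCL} is written in terms of
\[
  v=\max\big\{\norm{w}_2^2:\ w\in\partial\norm{x^\star}_1-\lambda\phi\big\}.
\]
Here $\partial\norm{x^\star}_1$ is the set of $\theta\in[-1,1]^n$ that agree with $\sign(x^\star)$ on the support of $x^\star$. We obtain that theorem with an explicit probability in place of its $1-o(1)$.

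\begin{theorem}\label{thm:explicit}
Let $A$, $C$ and $\epsilon$ be as in Theorem~\ref{thm:main}. Let $x^\star$ be $s$-sparse, with $0\notin\partial\norm{x^\star}_1-\lambda\phi$. If
\[
  \sqrt m\ge2CK^2\sqrt{n\Big(1-\frac nv\cdot\frac2\pi\Big(1-\frac sn\Big)^2\Big)}+\epsilon,
\]
then, with probability at least $1-2e^{-n}$, every solution $\hat x$ of \eqref{eq:program} satisfies $\norm{\hat x-x^\star}_2\le2\delta/\epsilon$.
\end{theorem}

\begin{IEEEproof}
The hypothesis gives $v>0$. Off the support of $x^\star$, we can choose $\theta_i=\pm1$ with $|\theta_i-\lambda\phi_i|\ge1$, so $v\ge n-s$. The quantity under the square root is therefore
\[
  n-\frac2\pi\cdot\frac{(n-s)^2}{v}\ge n-\frac2\pi(n-s)\ge\frac n4 .
\]
Apply Theorem~\ref{thm:main} with $\tau=\sqrt n\ge\gamma(\cD)$.
\end{IEEEproof}

\begin{remark}
The first inequality in the last display was noted in \cite[Remark 7]{ZCL2}. Because of it, the width estimate \cite[Lemma 1]{ZCL} is not needed for Theorem~\ref{thm:explicit}. Sample sizes of smaller order than $n$ come from Theorem~\ref{thm:main}, where any upper bound on $\gamma(\cD)$ may serve as $\tau$.
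\end{remark}

\subsection{Geometrical Interpretation}

The slope $c_i$ is the lowest cost of a unit move along coordinate $i$. A unit descent direction can spend at most $\norm{c^-}_2$ on the coordinates with positive cost. The lattice has spacing $\max\{1/\tau,8b_i\}$, so it is fine in the cheap coordinates and coarse in the expensive ones. Lemma~\ref{lem:weights} says that cheap coordinates are few: otherwise the large entries of $g$ on them would produce a descent direction too well correlated with $g$.

As an example, let $x^\star$ have support $I$ of size $s\ge1$, and let $\lambda\phi=(1-\eta)\sign(x^\star)$ with $0<\eta\le1$. The value $\eta=1$ means no prior, and a smaller $\eta$ means a better one. Then $c_i=-\eta$ on $I$ and $c_i=1$ elsewhere. Every $h\in\cD$ has $\norm{h_{I^c}}_1\le\eta\sqrt s$, so
\[
  \gamma(\cD)\le\E\norm{g_I}_2+\eta\sqrt s\,\E\norm{g}_\infty\le\sqrt s\,\big(1+\eta\sqrt{2\log(2n)}\big).
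\]
Off $I$, the spacing $a_i$ is at least $8/(\eta\sqrt s)$. Since $\Prob\{\xi_i\ne0\}\le|h_i|/a_i$, the rounded vector has on average at most $\eta^2s/8$ nonzero entries there. As the prior improves, the rounding concentrates on the true support, and the bound on $\gamma^2(\cD)$ falls to order $s$.

The lattice need not approximate $\cD$ closely. The proof allows a rounding error as large as $h$ itself, because that error has mean zero and $Q$ is bilinear.

\section{Conclusion}

We have derived the sub-Gaussian recovery theorems for Maximizing Correlation from one thresholded Gaussian vector, one union bound and one rounding step. No chaining, majorizing measure or comparison theorem is used. The lattice relies on $f$ being a sum over coordinates, and it would be interesting to find an equally explicit construction for the nuclear-norm program of \cite{ZCL2}.

\begin{thebibliography}{99}

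\bibitem{ZCL} X.~Zhang, W.~Cui, and Y.~Liu, ``Compressed sensing with prior information via maximizing correlation,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2017; arXiv:1705.07695.

\bibitem{ZCL2} X.~Zhang, W.~Cui, and Y.~Liu, ``Recovery of structured signals with prior information via maximizing correlation,'' arXiv:1710.10062, 2017.

\bibitem{LMPV} C.~Liaw, A.~Mehrabian, Y.~Plan, and R.~Vershynin, ``A simple tool for bounding the deviation of random matrices on geometric sets,'' arXiv:1603.00897, 2016.

\bibitem{Dirksen} S.~Dirksen, ``Tail bounds via generic chaining,'' \emph{Electron. J. Probab.}, vol.~20, 2015.

\bibitem{Talagrand} M.~Talagrand, ``Regularity of Gaussian processes,'' \emph{Acta Math.}, vol.~159, pp.~99--149, 1987.

\bibitem{Liu} J.~Liu, ``Simple and sharp generalization bounds via lifting,'' arXiv:2508.18682, 2025.

\bibitem{Zadik} I.~Zadik, ``A Bayesian proof and interpretation of Talagrand's majorizing measure theorem,'' arXiv:2605.30321, 2026.

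\bibitem{Tropp} J.~A. Tropp, ``Convex recovery of a structured signal from independent random linear measurements,'' arXiv:1405.1102, 2014.

\bibitem{BDDW} R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin, ``A simple proof of the restricted isometry property for random matrices,'' \emph{Constr. Approx.}, vol.~28, pp.~253--263, 2008.

\bibitem{Pisier} G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de B.~Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{RZ} M.~Rudelson and S.~Zhou, ``Reconstruction from anisotropic random measurements,'' arXiv:1106.1151, 2011.

\bibitem{Oliveira} R.~I. Oliveira, ``The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties,'' arXiv:1312.2903, 2013.

\bibitem{Livshyts} G.~V. Livshyts, ``The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding,'' arXiv:1811.07038, 2018.

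\bibitem{RW} H.~Rauhut and R.~Ward, ``Interpolation via weighted $\ell_1$ minimization,'' arXiv:1308.0759, 2013.

\bibitem{BW} B.~Bah and R.~Ward, ``The sample complexity of weighted sparse approximation,'' arXiv:1507.06736, 2015.

\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp, ``Living on the edge: Phase transitions in convex programs with random data,'' arXiv:1303.6672, 2013.

\bibitem{Vershynin} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{CRPW} V.~Chandrasekaran, B.~Recht, P.~A. Parrilo, and A.~S. Willsky, ``The convex geometry of linear inverse problems,'' \emph{Found. Comput. Math.}, vol.~12, no.~6, pp.~805--849, 2012.

\end{thebibliography}

\end{document}
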